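# GROWTH TRANSFORMATIONS FOR POLYNOMIALS WITH NONNEGATIVE DERIVATIVES

Claude

*Autonomous unpublished manuscript*

The growth inequality of Baum and Sell [4] concerns homogeneous polynomials with nonnegative coefficients. In degree $d$, this hypothesis says that the partial derivatives of order $d$ are nonnegative. We show that the same inequality holds as soon as the derivatives of order $\lfloor d/2\rfloor+1$ are nonnegative on the positive orthant. We also show that the least order which suffices for all homogeneous polynomials of degree $d$ is asymptotic to $c_*d$, where $c_*\approx0.4198$.

Let the indices $1,\dots,n$ be partitioned into blocks. Let $M\cup\partial M$ be the set of nonnegative vectors whose coordinates sum to $1$ on each block, and let $M$ consist of those with all coordinates positive. Subscripts on a polynomial denote partial derivatives. The transformation $\mathscr T=\mathscr T_P$ is given, for $j$ in the block $G$, by

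$$\mathscr T(x)_j=x_jP_j(x)\Big[\sum_{l\in G}x_lP_l(x)\Big]^{-1}.$$

For $1\le m\le d$, let $\mathscr C(d,m)$ be the class of real homogeneous polynomials of degree $d$, in any number of variables, whose partial derivatives of order $m$ are all nonnegative on the closed positive orthant. Euler's identity gives $\mathscr C(d,m+1)\subset\mathscr C(d,m)$. The smallest class, $\mathscr C(d,d)$, consists of the polynomials with nonnegative coefficients. Put

$$f(c)=\sqrt c\,\operatorname{artanh}\sqrt c\qquad(0<c<1),$$

and let $c_*$ be the unique solution of $f(c_*)=\tfrac12$. Our main result is the following.

**THEOREM.** (A) *Let $P\in\mathscr C(d,\lfloor d/2\rfloor+1)$ involve at least one variable from each block. Then $\mathscr T_P$ maps $M$ into $M\cup\partial M$, and*

$$P(x)\le P\big(t\mathscr T_P(x)+(1-t)x\big)\qquad(0\le t\le1,\ x\in M).\tag{1}$$

*For $t>0$, equality holds only if $\mathscr T_P(x)=x$.*

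(B) *For each $c>c_*$ there is a $d_0$, depending only on $c$, such that* (A) *remains true for $P\in\mathscr C(d,m)$ whenever $d\ge d_0$ and $m\ge cd$.*

(C) *Let $0<c<c_*$, and let there be a single block. There is an $n$ such that, for every sufficiently large $d$, some $P\in\mathscr C(d,\lfloor cd\rfloor)$ in $n$ variables has positive first derivatives on $M$ and satisfies $P(\mathscr T_P(x))<P(x)$ at some $x\in M$.*

Thus, if $m(d)$ is the least $m$ for which (1) holds throughout $\mathscr C(d,m)$ wherever $\mathscr T_P$ is defined, then

$$m(d)\le\lfloor d/2\rfloor+1,\qquad \lim_{d\to\infty}m(d)/d=c_*.$$

We do not determine $m(d)$ for individual $d$, and the proof of (C) is not constructive.

For $\mathscr C(d,d)$, inequality (1) is the main theorem of [4], and the case $t=1$ is due to Baum and Eagon [2]. The later proof by Jensen's inequality [3], [5] rests on the convexity of $\log P(e^{\xi})$. We shall see that this convexity can fail under the hypothesis of (A). Coefficients of both signs, and more general functions, are treated in [6], [9], [10] by adding a large constant to the derivatives. That device shortens the step by an amount depending on the function, whereas (1) keeps the full step. The closest result for the full step is Yu's monotonicity theorem in optimal design [14]. Its concavity hypothesis, read on diagonal matrices, is the convexity of $P(1/u_1,\dots,1/u_n)$. Most of our work consists in finding the order of positivity that forces this convexity.

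In § 2 we relate that convexity to (1), in both directions. In § 3 we prove (A) and reduce (B) and (C) to Theorem 4. Examples are given in § 4, and § 5 treats smaller orders and nonhomogeneous polynomials. Theorem 4 is proved in § 6.

## 2. Growth transformations and reciprocal coordinates

Operations on vectors are performed coordinatewise. We call a polynomial $P$ *increasing* if each $P_j$ is either identically zero or positive throughout the open orthant. For $z>0$, $\varphi\in R^n$ and $\omega>0$, put

$$Q_\omega(P;z,\varphi)=\sum_{j,l}z_jz_l\varphi_j\varphi_lP_{jl}(z)+\omega\sum_jz_j\varphi_j^2P_j(z).$$

We say that $P$ satisfies $(H_\omega)$ if this quantity is always nonnegative. For increasing $P$ the condition weakens as $\omega$ grows.

Let $\kappa>0$. If $x=u^{-1/\kappa}$ and $u$ moves along a line at constant speed, then $x'=x\varphi$ and $x''=(1+\kappa)x\varphi^2$, where $\varphi=-u'/(\kappa u)$. Hence $(H_{1+\kappa})$ says that $P(u^{-1/\kappa})$ is convex for $u>0$. Similarly, $(H_1)$ says that $P(e^\xi)$ is convex.

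A *rescaling* of $P$ is a polynomial $P^r(x)=P(rx)$, where $r$ is a positive vector. Rescaling preserves $\mathscr C(d,m)$, and

$$Q_\omega(P^r;z,\varphi)=Q_\omega(P;rz,\varphi).\tag{2}$$

The next theorem adapts Yu's tangent argument [14] to several blocks and to all points lying coordinatewise between $x$ and $\mathscr T(x)$.

**THEOREM 1.** *Let $P$ be an increasing polynomial, not necessarily homogeneous, that satisfies $(H_2)$ and involves a variable from each block. Then $\mathscr T$ maps $M$ into $M\cup\partial M$. If $x\in M$, $y\in M\cup\partial M$, $y\ne x$, and each $y_j$ lies in the closed interval with endpoints $x_j$ and $\mathscr T(x)_j$, then $P(y)>P(x)$.*

*Proof.* The numerators defining $\mathscr T$ are nonnegative and the denominators are positive, which gives the first assertion.

Write $T_j=\mathscr T(x)_j$, and let $J$ index the variables that occur in $P$. For $j\in J$ we have $y_j>0$. For $j\notin J$ we have $T_j=0$, so $y_j\le x_j$. Consequently, for each block $G$,

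$$\sum_{j\in G\cap J}T_j\Big(1-\frac{x_j}{y_j}\Big)=\sum_{j\in G\cap J}\frac{(T_j-y_j)(y_j-x_j)}{y_j}+\sum_{j\in G\cap J}(y_j-x_j)\ge0 .$$

Multiplying by the denominator belonging to $G$ and summing over the blocks, we obtain

$$\sum_{j\in J}x_jP_j(x)\Big(1-\frac{x_j}{y_j}\Big)\ge0.\tag{3}$$

Put $u_j(s)=(1-s)/x_j+s/y_j$ for $j\in J$, and $h(s)=P(1/u(s))$. The function $h$ is convex on $[0,1]$, and $h'(0)$ is the left side of (3). Thus $h$ is nondecreasing there, and $P(y)\ge P(x)$.

If equality holds, then $h$ is constant on $[0,1]$. Being rational, it is constant everywhere. Since $y\neq x$, some $j\in J$ has $y_j>x_j$, so there is a first $s_0>1$ at which some coordinate $u_l(s)$ vanishes. As $s\uparrow s_0$, the coordinate $1/u_l(s)$ tends to infinity, while the others stay above some $\delta>0$. Now $P(\delta,\dots,x_l,\dots,\delta)$ is a polynomial that increases strictly for $x_l>0$. Hence $h(s)\to\infty$, a contradiction. ∎

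If rescalings are allowed, the hypothesis $(H_2)$ is also necessary.

**THEOREM 2.** *Let $P$ be homogeneous of degree $d$, with all first derivatives positive in the open orthant, and let there be a single block. If $P$ does not satisfy $(H_2)$, then some rescaling $R$ of $P$ has $R(\mathscr T_R(x))<R(x)$ at some $x\in M$.*

*Proof.* Suppose $Q_2(P;z,\varphi)<0$. Put $q_j=z_jP_j(z)/(dP(z))$ and $R=P^{z/q}$. Then $q\in M$, and the numbers $R_j(q)$ are all equal. Multiplication by a positive constant does not affect the assertion, so we may suppose that $R_j(q)=1$.

The matrix $A=(q_jR_{jl}(q))$ is self-adjoint for the inner product $(v,w)=\sum v_jw_j/q_j$, and $Aq=(d-1)q$. By (2),

$$(q\varphi,(A+2)q\varphi)=Q_2(R;q,\varphi)<0.$$

So $A$ has an eigenvector $v$ with eigenvalue $\alpha<-2$. It is orthogonal to $q$, which means that $\sum v_j=0$.

When $\sum w_j=0$ we have $R(q+w)=1/d+\frac12(w,Aw)+O(|w|^3)$. For $x=q+\varepsilon v$, the denominator $dR(x)$ of $\mathscr T_R(x)$ is therefore $1+O(\varepsilon^2)$, and

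$$\mathscr T_R(x)=q+\varepsilon(1+\alpha)v+O(\varepsilon^2).$$

It follows that

$$R(\mathscr T_R(x))-R(x)=\tfrac12\varepsilon^2\alpha^2(\alpha+2)(v,v)+O(\varepsilon^3),$$

which is negative for small $\varepsilon\ne0$. ∎

For an earlier study of the eigenvalues of the Jacobian of $\mathscr T$, see Passman [11].

## 3. Homogeneous polynomials with nonnegative derivatives

Let $P\in\mathscr C(d,m)$ be nonzero. Each derivative of $P$ of order less than $m$, including $P$ itself, is nonnegative and nondecreasing on the orthant. If it vanishes at a point $z>0$, it vanishes on the box $0\le x\le z$ and hence identically. Thus $P(\mathbf1)>0$, where $\mathbf 1=(1,\dots,1)$, and $P$ is increasing if $m\ge2$.

Write $(d)_i=d(d-1)\cdots(d-i+1)$ and $D_v=\sum v_j\,\partial/\partial x_j$. We attach to $P$ random indices $I_1,\dots,I_m$ with the law

$$\Pr(I_1=j_1,\dots,I_m=j_m)=\frac{P_{j_1\cdots j_m}(\mathbf1)}{(d)_mP(\mathbf1)}.$$

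They are exchangeable, that is, their law is invariant under permutations. Euler's identity shows that the total mass is $1$ and that

$$D_{v^1}\cdots D_{v^i}P(\mathbf1)=(d)_iP(\mathbf1)\,E\big[v^1_{I_1}\cdots v^i_{I_i}\big]\qquad(i\le m).\tag{4}$$

It also shows that, given $I_1,\dots,I_L$, the remaining indices have the law attached to $P_{I_1\cdots I_L}\in\mathscr C(d-L,m-L)$. If we put $X_i=\varphi_{I_i}$, then for $m\geq2$

$$Q_\omega(P;\mathbf1,\varphi)=dP(\mathbf1)\big\{(d-1)E[X_1X_2]+\omega E[X_1^2]\big\}.\tag{5}$$

**THEOREM 3.** *If $2\le m\le d$, every $P\in\mathscr C(d,m)$ satisfies $(H_\omega)$ with $\omega=(d-1)/(m-1)$.*

*Proof.* By (2) we may take $z=\mathbf1$. Apply to (5) the standard correlation bound for exchangeable variables, cf. [1]:

$$0\le E\big[(X_1+\dots+X_m)^2\big]=mE[X_1^2]+m(m-1)E[X_1X_2].\qquad∎$$

When $d\ge2$ and $m=\lfloor d/2\rfloor+1$, we have $\omega\le2$. Part (A) of the main theorem therefore follows from Theorem 1. When $d=1$, Theorem 1 applies directly.

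This argument uses the sign of the derivatives at one point only. Using their sign on the whole orthant leads to the exact asymptotic constant.

**THEOREM 4.** (i) *For each $c>c_*$ there is a $d_0$, depending only on $c$, such that every $P\in\mathscr C(d,m)$ with $d\ge d_0$ and $m\ge cd$ satisfies $(H_2)$.*

(ii) *Let $0<c<1$, $\omega>0$ and $\omega f(c)<1$. There is an $n$ such that, for every sufficiently large $d$, some $P\in\mathscr C(d,\lfloor cd\rfloor)$ in $n$ variables has positive first derivatives in the open orthant and does not satisfy $(H_\omega)$.*

The proof occupies § 6. Part (B) of the main theorem follows from (i) and Theorem 1. Part (C) follows from (ii), with $\omega=2$, and Theorem 2.

The dynamical consequence drawn by Baum and Sell carries over.

**COROLLARY.** *Let $P$ satisfy the hypothesis of* (A) *or* (B) *and involve every variable. Let $q\in M$ be a local maximum and an isolated critical point of $P|_M$. Then $q$ has a neighborhood in $M$ that is mapped into itself by $\mathscr T$ and in which every orbit converges to $q$.*

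*Proof.* Theorem 3 of [4] gives this conclusion for a continuous self-map of $M$ that strictly increases $P$ away from critical points and is homotopic to the identity through maps that do not decrease $P$. Here $\mathscr T(M)\subset M$, the fixed points of $\mathscr T$ are critical points, and (1) supplies both the homotopy and the strict increase. ∎

## 4. Examples

Let $m<d$ and $r=d-m$, and consider

$$P=(x_1+\dots+x_d)^d-Kx_1\cdots x_d\qquad(K\geq0).$$

A derivative of order $m$ equals $(d)_m(\sum x_j)^r$, possibly diminished by $K$ times a product of $r$ distinct variables. By the inequality of the arithmetic and geometric means, $P\in\mathscr C(d,m)$ exactly when $K\le(d)_mr^r$. At this value of $K$, the coefficient of $x_1\cdots x_d$ is

$$-d!\,\big(r^r/r!-1\big),$$

while no positive coefficient exceeds $d!$. Part (A) thus admits a negative coefficient whose size exceeds that of every positive coefficient by a factor exponential in $d$. For $d=5$ and $m=3$ we may take $K=240$, and the coefficient is $-120$.

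Theorem 4(ii) gives examples of a different kind. Since $f(0.6)<1$, for large $d$ there is a $P\in\mathscr C(d,\lfloor0.6d\rfloor)$ that violates $(H_1)$. Part (A) applies to this $P$. However, $P(e^\xi)$ is not convex, and hence neither is $\log P(e^\xi)$. The bound

$$\log\frac{P(y)}{P(x)}\ge\sum_j\frac{x_jP_j(x)}{P(x)}\log\frac{y_j}{x_j},$$

on which the method of [3], [5] depends, is therefore false for some $x,y>0$. For the same reason no power of $P$ has nonnegative coefficients. So (1) cannot be obtained by applying [4] to a power of $P$, although all its powers define the same transformation.

## 5. Shorter steps and nonhomogeneous polynomials

For every order $m\ge2$, inequality (1) holds on an initial part of the segment whose relative length does not depend on the coefficients.

**THEOREM 5.** *Let $2\le m\le(d+1)/2$, and let $P\in\mathscr C(d,m)$ involve a variable from each block. Then the inequality in* (1) *holds for $x\in M$ and $0\le t\le(m-1)/(d-m)$.*

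*Proof.* Put $\kappa=(d-m)/(m-1)\ge1$, and let

$$y=x+t(\mathscr T(x)-x),\qquad y'=x+\kappa t(\mathscr T(x)-x).$$

Bernoulli's inequality gives $(y_j/x_j)^\kappa\ge y'_j/x_j$. By Theorem 3 the function $P(u^{-1/\kappa})$ is convex, so it lies above its tangent plane at $u=x^{-\kappa}$. With $J$ as in § 2, this yields

$$P(y)-P(x)\ge\frac1\kappa\sum_{j\in J}x_jP_j(x)\Big(1-\frac{x_j^\kappa}{y_j^\kappa}\Big)\ge\frac1\kappa\sum_{j\in J}x_jP_j(x)\Big(1-\frac{x_j}{y'_j}\Big).$$

Since $\kappa t\le1$, the last sum is nonnegative by (3), whose proof did not use $(H_2)$. ∎

The next statement contains both the nonhomogeneous theorem of Baum and Sell [4, Theorem 9], which they credit to Rothaus, and their version with a separate step for each block.

**THEOREM 6.** *Let $P$ be a polynomial involving a variable from each block. Suppose that each homogeneous part of $P$ of positive degree belongs to one of the classes admitted in* (A) *or* (B). *Then the conclusions of Theorem 1 hold for $P$.*

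*Proof.* Each part is increasing and satisfies $(H_2)$. Both properties are preserved under addition. ∎

## 6. Proof of Theorem 4

We begin with two lemmas. The first is the source of the constant $c_*$.

**LEMMA 1.** *Put $B=\sqrt{2c_*/(1-c_*)}$ and*

$$\lambda(b)=\sqrt{(2+b^2)/c_*},\qquad g_b(x)=\max\{\lambda(b)|x-b|,\ (x-b)^2\}.$$

*If $Y$ is a real random variable with $E[Y^2]\le1$, then $E[g_b(Y)]\le2+b^2$ for some $b\in[-B,B]$.*

*Proof.* Write $c=c_*$ and $\lambda=\lambda(b)$. Direct integration gives

$$\int_{-B}^B\frac{db}\lambda=2f(c)=1,\qquad\int_{-B}^B(2+b^2)\frac{db}\lambda=\int_{-B}^Bc\lambda\,db=B^2+1.\tag{6}$$

It is enough to prove that, for all real $x$,

$$\int_{-B}^Bg_b(x)\frac{db}\lambda\le x^2+B^2,\tag{7}$$

for then $E[g_b(Y)]-2-b^2$ has a nonpositive integral against $db/\lambda$.

By symmetry we may take $x\ge0$. On $[-B,B]$ we have $|\lambda'|=|b|/(c\lambda)\le1$, so

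$$\lambda(b)-|b|\ge\lambda(B)-B=2/B>B.$$

The last inequality holds because $c<\frac12$. If $x\le2/B$, then $|x-b|\le\lambda$ throughout the interval. The left side of (7) is then $\int_{-B}^B|x-b|\,db\le x^2+B^2$.

If $x\ge2/B$, put $\psi=x-b>0$, so that $g_b(x)=\psi^2+\psi(\lambda-\psi)_+$. By (6) the first term contributes $x^2+B^2-1$ to (7). For the second term, $\psi(\lambda-\psi)_+/\lambda$ is at most $\lambda/4$, and it is also at most $(\lambda-\psi)_+\le\lambda+b-2/B$. Use the first bound for $b\ge0$ and the second for $b<0$. The contribution is then at most

$$\frac{5(B^2+1)}{8c}-\frac{B^2}2-2=\frac{5(1+c)}{8c(1-c)}-\frac c{1-c}-2.$$

Since $0.419<c<0.42$, this is less than $3.66-0.72-2<1$, which proves (7). ∎

**LEMMA 2.** *Let $R\in\mathscr C(d',m')$, $a\in(0,1]^n$ and $1\le k\le m'-3$. For every real vector $\psi$ and real number $K$, we have at the point $\mathbf1$*

$$\big[(D_\psi-K)^2+D_{\psi^2/a}\big]R\ \ge\ -\frac{D_a^k\big[(D_{|\psi|}+|K|)^2+D_{\psi^2/a}\big]R}{(m'-k-2)^k}.\tag{8}$$

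*Proof.* Let $\tilde R(w)$ be the sum of the terms of degree less than $m'$ in the polynomial $w\mapsto R(\mathbf1-a+w)$. Its coefficients are nonnegative, because $\mathbf1-a$ lies in the closed orthant. The operator on the left of (8), applied to a monomial $w^\alpha$ and evaluated at $w=a$, gives

$$a^\alpha\Big(\sum_j\alpha_j\psi_j/a_j-K\Big)^2\ge0.$$

Its value on $\tilde R$ at $a$ is therefore nonnegative. It now suffices to show that, for each multi-index $\gamma$ with $|\gamma|\le2$, the difference $\rho=\partial^\gamma R(\mathbf1)-\partial^\gamma\tilde R(a)$ satisfies

$$0\le\rho\le(m'-k-2)^{-k}D_a^k\partial^\gamma R(\mathbf1).$$

Put $N=m'-|\gamma|$ and $h(s)=\partial^\gamma R(\mathbf1-a+sa)$. The derivatives of $h$ up to order $N$ are nonnegative on $[0,1]$. Taylor's formula, applied to $h$ and then to $h^{(k)}$, gives

$$\rho=\int_0^1\frac{(1-s)^{N-1}}{(N-1)!}h^{(N)}(s)\,ds\geq0,$$

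$$h^{(k)}(1)\ge\int_0^1\frac{(1-s)^{N-k-1}}{(N-k-1)!}h^{(N)}(s)\,ds\ge(N-1)_k\,\rho.$$

Since $(N-1)_k\ge(m'-k-2)^k$, the lemma follows. ∎

*Proof of Theorem* 4(i). We shall choose the vector $a$ of Lemma 2 after observing some of the variables $X_i$. Conditioning on a few variables to reduce dependence is a familiar device, cf. [12]. The comparison of two samples below is the symmetrization of Vapnik and Chervonenkis [13].

Fix $c\in(c_*,1]$, and put $\eta=(c-c_*)/4$. By (2) and (5), it is enough to show that $E[X_1^2]=1$ implies

$$(d-1)E[X_1X_2]\ge-2\tag{9}$$

for large $d$. Below, the constants $C$ and all terms $o(1)$ are uniform in $n$, $m$, $P$ and $\varphi$.

Put $L=\lfloor d^{1/2}\rfloor$ and $k=\lfloor d^{1/4}\rfloor$, and take $d$ so large that $2L+3\le m$. Let $F$ and $F'$ be the empirical distribution functions of $X_1,\dots,X_L$ and of $X_{L+1},\dots,X_{2L}$. Write $F[h]$ and $F'[h]$ for the averages of a function $h$ over these two samples. Set

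$$\Delta=\sup|F-F'|,\qquad s^2=L^{-1}+F[x^2],\qquad W=s^2+F'[x^2]+X_{m-1}^2+X_m^2,$$

with $s>0$. Then $E[W]\le5$.

Interchange $X_i$ and $X_{L+i}$ with probability $\frac12$, independently for each $i\le L$. This preserves the joint law and leaves $W$ unchanged. Given the original values, $L(F-F')$ at a fixed point becomes a sum of $L$ independent symmetric terms bounded by $1$. By Hoeffding's inequality [8], its absolute value exceeds $L\theta$ with probability at most $2e^{-L\theta^2/2}$. The supremum defining $\Delta$ is attained at one of the $2L$ sample values. Hence

$$E\big[W\,1_{\{\Delta>\theta\}}\big]\le20Le^{-L\theta^2/2}\qquad(\theta>0).\tag{10}$$

In particular $E[W\sqrt\Delta]=o(1)$.

Apply Lemma 1 to the variable $x/s$ under $F$. We obtain a number $b$, depending only on the first sample, with $|b|\le Bs$, such that

$$\lambda=\sqrt{(2s^2+b^2)/c_*},\qquad g(x)=\max\{\lambda|x-b|,(x-b)^2\}$$

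satisfy $F[g]\le2s^2+b^2=c_*\lambda^2$. Define

$$a(x)=(1-\eta)\min\{1,|x-b|/\lambda\}+\eta .$$

The minimum here is at most $g(x)/\lambda^2$. This and the convexity of the reciprocal give

$$F[a]\le c_*+\eta,\qquad\frac{(x-b)^2}{a(x)}\le(1-\eta)g(x)+\eta(x-b)^2.\tag{11}$$

We next transfer the bounds on $F[g]$ and $F[a]$ to the unobserved variables. The function $g(x)-x^2$ is Lipschitz with constant at most $Cs$. Chebyshev's inequality gives $|F(x)-F'(x)|\le\min\{\Delta,W/x^2\}$. Therefore

$$\big|F'[g-x^2]-F[g-x^2]\big|\le Cs\int|F-F'|\,dx\le4CW\sqrt\Delta.$$

By exchangeability, $E[g(X_m)]=E\,F'[g]$ and $E\,F'[x^2]=E\,F[x^2]=1$. It follows that

$$E\big[g(X_m)-b^2\big]\le2E[s^2]+o(1)=2+o(1).\tag{12}$$

Let $\Pi=a(X_{L+1})\cdots a(X_{L+k})$. Permuting the second sample changes neither the function $a$ nor $W$. In $E[\Pi W]$ we may thus replace $\Pi$ by the average of the corresponding products over all $k$-element subsets of that sample. By Maclaurin's inequality [7, Theorem 52], this average is at most $F'[a]^k$. The total variation of $a$ is at most $2$, so $F'[a]\le\min\{1,c_*+\eta+2\Delta\}$. Using (10) with $\theta=\eta$, we get

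$$E[\Pi W]\le5(c_*+3\eta)^k+20Le^{-L\eta^2/2}.\tag{13}$$

Now condition on $I_1,\dots,I_L$, and write $E'$ for the conditional expectation. Apply Lemma 2 with

$$R=P_{I_1\cdots I_L},\qquad d'=d-L,\qquad m'=m-L,$$

$$a_j=a(\varphi_j),\qquad\psi_j=\varphi_j-b,\qquad K=-(d'-1+\eta)b.$$

By (4), the left side of (8), divided by $d'R(\mathbf1)$, equals

$$(d'-1)E'[X_{m-1}X_m]+2\eta bE'[X_m]-b^2+\frac{(1-\eta)^2b^2}{d'}+E'\Big[\frac{(X_m-b)^2}{a(X_m)}\Big].$$

By (11), this is at most

$$(d'-1)E'[X_{m-1}X_m]+(1-\eta)E'\big[g(X_m)-b^2\big]+\eta E'[X_m^2]+b^2/d'.\tag{14}$$

On the right side of (8) we use (4), together with $a\ge\eta$ and $|K|\le dBs$. After the same division, that side is at least

$$-Cd\Big(\frac d{m'-k-2}\Big)^kE'[\Pi W].\tag{15}$$

The fraction in (15) is at most $1/c+o(1)$. Moreover $c_*+3\eta<c$, $\log d=o(k)$ and $k=o(L)$. By (13), the expectation of (15) is therefore $o(1)$. Taking expectations in (14) and using (12), we conclude that

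$$(d'-1)E[X_1X_2]\ge-2(1-\eta)-\eta-o(1)=-2+\eta-o(1).$$

Since $(d-1)/(d'-1)\to1$, this proves (9). ∎

*Proof of Theorem* 4(ii). Choose $c<c_1<c_2<1$ so that $\tau=f(c_2)$ satisfies $\omega\tau<1$. The function

$$U(b)=\max\Big\{|b|,\sqrt{c_2(\tau^{-1}+b^2)}\Big\}$$

is convex and equals $|b|$ outside a bounded interval. Hence $U''/2$, taken in the sense of distributions, is the law of a bounded random variable $Y$. The difference $E|Y-b|-U(b)$ is affine, and it equals $\mp E[Y]$ near $\pm\infty$. So $E[Y]=0$ and $E|Y-b|=U(b)$. Integrating, we find

$$E[Y^2]=\int(U(b)-|b|)\,db=\tau^{-1}f(c_2)=1.$$

Approximate $Y$ uniformly by a variable with finitely many values, and normalize its mean and variance. Since $c_1<c_2$, a close enough approximation gives values $\varphi_1,\dots,\varphi_n$ and positive probabilities $q_1,\dots,q_n$ such that $\sum q_j\varphi_j=0$, $\sum q_j\varphi_j^2=1$, and

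$$\Big(\sum_jq_j|\varphi_j-b|\Big)^2\ge c_1(\tau^{-1}+b^2)\qquad\text{for all real }b.\tag{16}$$

These data do not depend on $d$. Put $\langle\xi,\zeta\rangle=\sum q_j\xi_j\zeta_j$ and $V=\{\xi:q\cdot\xi=0\}$.

Let $m=\lfloor cd\rfloor$. We claim that, for all large $d$, some $P\in\mathscr C(d,m)$ in $n$ variables has $Q_\omega(P;\mathbf1,\varphi)<0$. Adding a small positive multiple of $(\sum x_j)^d$ will then make the first derivatives positive and finish the proof. Suppose that the claim fails for infinitely many $d$, and consider only those $d$.

On the homogeneous polynomials of degree $d$ in $n$ variables, consider the functionals $P\mapsto\partial^\beta P(z)$, where $|\beta|=m$, $z\ge0$ and $\sum z_j=1$. They form a compact set, and all take the same positive value at $(\sum x_j)^d$. The convex cone they generate is therefore closed. By the separation theorem, $P\mapsto Q_\omega(P;\mathbf1,\varphi)$ is a finite nonnegative combination of them.

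Apply this identity to $P=(p\cdot x)^d$, where $p_j=q_j(1+\xi_j/\sqrt d)$ and $\xi\in V$. To each pair $(\beta,z)$ associate the vectors

$$u=\beta/d,\qquad v=\frac{qz}{q\cdot z},\qquad\ell=\sqrt d\,\big(u+(1-m/d)v-q\big).$$

After dividing by $d$ and absorbing positive factors independent of $\xi$, we obtain a positive measure $\mu_d$ on the triples $(u,v,\ell)$ such that, for all $\xi\in V$,

$$\omega+\Big(1-\frac1d\Big)\langle\varphi,\xi\rangle^2+\frac{\omega\langle\varphi^2,\xi\rangle}{\sqrt d}=\int\Big(1+\frac{v\cdot\xi}{\sqrt d}\Big)^{d-m}\prod_j\Big(1+\frac{\xi_j}{\sqrt d}\Big)^{du_j}d\mu_d .\tag{17}$$

Taking $\xi=0$ shows that $\mu_d$ has mass $\omega$. For fixed $\xi\in V$ and large $d$, the integrand is

$$\exp\big\{\ell\cdot\xi-\tfrac12\Gamma(\xi)+o(1)\big\},\qquad\Gamma(\xi)=\sum_ju_j\xi_j^2+(1-c)(v\cdot\xi)^2,$$

with an error uniform in $(u,v,\ell)$.

The vectors $u$ and $v$ are bounded, so $\int e^{\ell\cdot\xi}d\mu_d$ stays bounded for each $\xi\in V$. Since $\sum\ell_j=0$, adding a constant vector to $\xi$ does not change this integral. It is thus bounded for every $\xi\in R^n$. Consequently the measures $\mu_d$ are tight, and each function $e^{\ell\cdot\xi}$ is uniformly integrable with respect to them. Passing to a weak limit $\mu$ along a subsequence in (17), we find

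$$\omega+\langle\varphi,\xi\rangle^2=\int\exp\big\{\ell\cdot\xi-\tfrac12\Gamma(\xi)\big\}\,d\mu\qquad(\xi\in V).\tag{18}$$

Tightness also gives $\ell/\sqrt d\to0$ in measure. On the support of $\mu$ we therefore have $u\ge0$, $\sum u_j=c$ and $u+(1-c)v=q$. For $\xi\in V$ it follows that

$$\Gamma(\xi)=\sum_ju_j\xi_j^2+\frac{(u\cdot\xi)^2}{1-c}=\max_{t}\Big\{\sum_ju_j(\xi_j+t)^2-t^2\Big\}.$$

Put $\varepsilon=c_1-c$. We show next that, on the support of $\mu$,

$$\theta:=\min\big\{\Gamma(\xi)+\varepsilon\langle\xi,\xi\rangle:\ \xi\in V,\ \langle\varphi,\xi\rangle=1\big\}\le\tau.\tag{19}$$

The vector $w=u+\varepsilon q$ is positive and has sum $c_1$. On $V$, the form in (19) is at most

$$\Gamma^*(\xi)=\max_t\Big\{\sum_jw_j(\xi_j+t)^2-t^2\Big\},$$

where the maximum is attained at $t=w\cdot\xi/(1-c_1)$. Let $\xi$ minimize the positive definite form $\Gamma^*$ under the constraints of (19), and let $\theta^*>0$ be the minimum. The Lagrange equations can be written

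$$w_j(\xi_j+t)=\theta^*q_j(\varphi_j-b)$$

for some real $b$. The multiplier is identified as $\theta^*$ by multiplying by $\xi_j$ and summing. Summing the equations themselves gives $t=-\theta^*b$. By the Cauchy–Schwarz inequality and (16),

$$\theta^*=(\theta^*)^2\Big\{\sum_j\frac{q_j^2(\varphi_j-b)^2}{w_j}-b^2\Big\}\ge(\theta^*)^2\Big\{\frac1{c_1}\Big(\sum_jq_j|\varphi_j-b|\Big)^2-b^2\Big\}\ge\frac{(\theta^*)^2}\tau.$$

Hence $\theta\le\theta^*\le\tau$, which is (19).

Finally, multiply (18) by $\exp\{-\frac12\varepsilon\langle\xi,\xi\rangle\}$, put $\xi=s\varphi+\zeta$ with $s$ real, and integrate over the subspace of $\zeta\in V$ with $\langle\varphi,\zeta\rangle=0$. The left side becomes a positive constant times $(\omega+s^2)e^{-\varepsilon s^2/2}$. On the right, each integrand becomes $\exp\{\ell's-\frac12\theta s^2\}$ times a positive factor. This factor and the real number $\ell'$ depend only on $(u,v,\ell)$. So for some positive measure $\mu'$,

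$$(\omega+s^2)e^{\tau s^2/2}=\int\exp\big\{\ell's+\tfrac12(\tau+\varepsilon-\theta)s^2\big\}\,d\mu'\qquad\text{for all real }s.$$

By (19), the right side is the two-sided Laplace transform of a mixture of normal distributions, which is a positive measure of mass $\omega$. If $\gamma$ denotes the normal density with mean $0$ and variance $\tau$, the left side is the transform of

$$\omega\gamma(x)+\gamma''(x)=\Big(\omega-\frac1\tau+\frac{x^2}{\tau^2}\Big)\gamma(x).$$

Both transforms extend to entire functions, so the two measures have the same Fourier transform and coincide. But the last density is negative near $x=0$, because $\omega\tau<1$. This contradiction proves the claim and completes the proof of Theorem 4. ∎
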